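# On the Das–Chaudhuri Separability Bound for the Cross-Entropy Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Das and Chaudhuri, a lower bound on the probability that an inter-class distance exceeds an intra-class distance in the feature space of a Softmax classifier. Their proof treats a Gaussian weight matrix as independent of the features. Under that reading, we prove the theorem with its exact constants in a few lines, but only because its hypotheses contradict one another. Without independence, the theorem is false. We then give an equally short proof of a version whose hypotheses can be satisfied. It yields the original bound for two classes. For $C$ classes, the threshold inside the bound is multiplied by $C-1$, and we show that this factor is asymptotically optimal. With centered weights, a factor smaller than $2$ suffices.

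## 1 Introduction

A Softmax classifier is trained through its predicted probabilities, but its features are often compared by Euclidean distance. The link between the two is indirect. Large-margin losses [5] were designed to strengthen it, and Pang et al. [7, Remark 1] point out that a range of cross-entropy values confines features only between level sets of the loss, without making them cluster.

Das and Chaudhuri [1, Theorem 4] proposed a quantitative link. They give an explicit lower bound $b(\gamma,L)$, in terms of the loss $L$, on the probability that a squared inter-class distance exceeds $\gamma$ times a squared intra-class distance. Theirs is the only proof we know. It uses three preliminary theorems, a Lagrange multiplier lemma and a chi-squared estimate, and two of its steps fail. The lemma is false, and the last step multiplies the probabilities of two events without establishing their independence.

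Our contributions are the following. First, in **Theorem 1**, we replace the preliminary estimates by the observation that a weighted average lies between its extreme terms. Next, in **Theorem 2**, we prove [1, Theorem 4] with the independence that its original proof uses. *This statement is true only vacuously.* In **Theorem 3**, we therefore prove the bound under a consistent form of the chi-squared hypothesis. *For $C\ge3$, this gives $b((C-1)\gamma,L)$, which falls short of the published $b(\gamma,L)$.* Finally, in **Theorem 4**, we show that the shortfall cannot be avoided: the published bound fails under the consistent hypothesis, and it also fails under the Gaussian assumption alone.

The intra-class identity, the quadratic inequality in Lemma 1 and the union bound come from [1]. The averaging observation is the standard fact that log-sum-exp is 1-Lipschitz in the maximum norm. The tail estimates are those of Laurent and Massart [4], which we derive by the Chernoff method familiar from [2]. Example 1 uses a classical property of Wishart matrices [3, 6]. All of these facts are proved below.

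## 2 Problem Description and Preliminaries

There are $C\ge2$ classes, and we put $k=C-1$. A network has a feature map $\phi$ with values in $\mathbb R^n$, last-layer weights $A$ with rows $a_j$, and biases $d_j$. It predicts

$$p_j(x)=\frac{\exp(a_j^T\phi(x)+d_j)}{\sum_l\exp(a_l^T\phi(x)+d_l)}.$$

Fix classes $c\ne c'$, and let $A_c$ be the $k\times n$ matrix with rows $a_j-a_c$, $j\ne c$. The network may be random. Given the network, draw $x_1,x_2,x_3$ independently from the classes $c,c,c'$. The intra-class and inter-class distance vectors are

$$u=\phi(x_1)-\phi(x_2),\qquad v=\phi(x_1)-\phi(x_3).$$

We assume throughout the two modelling hypotheses of [1], with constants $\beta,L>0$. As in the proofs there, both are taken to hold exactly.

- **(E)** Given the network, for $x$ drawn from class $i$, the variable $(-\log p_i(x))^{1/\beta}$ is exponential with mean $\mu=(L/\Gamma(\beta+1))^{1/\beta}$.
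- **(P)** For $j\ne i$, the ratio $p_j(x)/(1-p_i(x))$ takes a single value $1/\kappa_{j,i}$ on class $i$. The number $\kappa=\kappa_{c,c'}\ge1$ is a given constant.

For $s>1$, the function $b_A$ of [1] is

$$b_A(s,L)=\int_0^\infty\!\!\int_0^\infty\Big|e^{-h(\alpha_2,\alpha_3,-\sqrt s)}-e^{-h(\alpha_2,\alpha_3,\sqrt s)}\Big|\,e^{-\alpha_2-\alpha_3}\,d\alpha_2\,d\alpha_3,$$

$$h(\alpha_2,\alpha_3,r)=\frac1\mu\bigg\{\log\bigg(1+\big(e^{(\mu\alpha_2)^\beta}-1\big)^{\frac r{r+1}}\Big(\kappa-1+\frac{\kappa}{e^{(\mu\alpha_3)^\beta}-1}\Big)^{\frac1{r+1}}\bigg)\bigg\}^{1/\beta}.$$

With $F$ the cdf of $\chi_k^2/k$, the bound under study is

$$b(\gamma,L)=\sup_{0<\epsilon_1,\epsilon_2<1}b_A\Big(\gamma\frac{1+\epsilon_1}{1-\epsilon_2},L\Big)\big(F(1+\epsilon_1)-F(1-\epsilon_2)\big),\qquad\gamma\ge1.$$

These expressions simplify in log-odds. Let $\hat y_i$ be the probability predicted for the true class of $x_i$, and set

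$$X_i=\log\frac{1-\hat y_i}{\hat y_i},\qquad T=\log\frac{1-p_c(x_3)}{p_c(x_3)}=\log\big(\kappa-1+\kappa e^{-X_3}\big).$$

By (E), $X_i=\log(e^{(\mu\alpha_i)^\beta}-1)$, where the $\alpha_i$ are i.i.d. standard exponential variables independent of the network. Thus

$$\mathbb P(X_i>y)=\exp\big(-\{\log(1+e^y)\}^{1/\beta}/\mu\big).\tag{1}$$

**Lemma 1.** *For $s>1$, we have $b_A(s,L)=\mathbb P\big((X_1-T)^2>s(X_1-X_2)^2\big)>0$.*

**Proof:** The event says that $X_1$ lies strictly between the two roots $(rX_2+T)/(r+1)$, $r=\pm\sqrt s$. By (1), given $\alpha_2,\alpha_3$, the probability that $X_1$ exceeds such a root is $e^{-h(\alpha_2,\alpha_3,r)}$. Subtract and integrate. The result is positive because $X_2\ne T$ almost surely, so the roots are distinct. ∎

## 3 Main Results

The proofs for this section are in Section 6. We begin with the images of the two distance vectors under $A_c$. Here $\mathbf 1$ is the all-ones vector, and unmarked norms are Euclidean.

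**Theorem 1.** *We have $A_cu=(X_1-X_2)\mathbf 1$ and $\|A_cv\|_\infty\ge|X_1-T|$. In particular, $u,v\neq0$ almost surely, and*

$$\frac{\|A_cv\|^2}{\|A_cu\|^2}\ge\frac{(X_1-T)^2}{k(X_1-X_2)^2}.\tag{2}$$

In [1], inequality (2) is claimed without the factor $k$. That claim rests on [1, Lemma 2], which asserts that $\sum_{j=1}^k\log^2(R\eta_j/\eta_j')\ge k\log^2R$ for positive probability vectors $\eta,\eta'$. For $R=8$, $\eta=(\frac1{16},\frac{15}{16})$ and $\eta'=(\frac12,\frac12)$, however, the left side is $\log^215<16\log^22$, while the right side is $18\log^22$.

To pass from $A_cu$ and $A_cv$ to $u$ and $v$, Das and Chaudhuri add a hypothesis on the weights.

**Assumption 1.** *$A_c$ has independent $N(0,\sigma^2)$ entries, for some $\sigma>0$.*

They infer that each of the distortions

$$Q_u=\frac{\|A_cu\|^2}{k\sigma^2\|u\|^2},\qquad Q_v=\frac{\|A_cv\|^2}{k\sigma^2\|v\|^2}$$

has cdf $F$. In doing so, they hold $u$ and $v$ fixed while $A_c$ keeps its Gaussian law. This amounts to the condition

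- **(I)** $A_c$ is independent of $(u,v)$.

With this condition made explicit, their main theorem is the following.

**Theorem 2** ([1, Theorem 4])**.** *Under Assumption 1 and (I), for every $\gamma\ge1$,*

$$\mathbb P\big(\|v\|^2>\gamma\|u\|^2\big)\ge b(\gamma,L).\tag{3}$$

*Moreover, with no hypothesis on the network,*

$$b(\gamma,L)\ge\sup_{0<\epsilon_1,\epsilon_2<1}b_A\Big(\gamma\frac{1+\epsilon_1}{1-\epsilon_2},L\Big)\Big(1-e^{-\frac k2(1+\epsilon_1-\sqrt{1+2\epsilon_1})}-e^{-\frac k4\epsilon_2^2}\Big).\tag{4}$$

Our proof of (3) shows that no network satisfies its hypotheses. For $C\ge3$, this is already visible from **Theorem 1**: the vector $A_cu$ lies on the line spanned by $\mathbf 1$, whereas Assumption 1 and (I) give it a density on $\mathbb R^k$. Section 6.2 gives one scaling argument for all $C\ge2$.

To obtain a statement with content, we look at how the distortions are used in [1]. Their probabilities are multiplied by that of an event about the predictions. This step is valid if the chi-squared laws survive conditioning on the predictions, so we replace (I) by that property.

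- **(D)** Given $(X_1,X_2,X_3)$, each of $Q_u$ and $Q_v$ has cdf $F$.

Nothing is assumed about the joint law of $Q_u$ and $Q_v$. Example 1 satisfies (E), (P), Assumption 1 and (D) together, for every $C$, $\beta$ and $L$.

**Theorem 3.** *Under (D), for every $\gamma\ge1$,*

$$\mathbb P\big(\|v\|^2>\gamma\|u\|^2\big)\ge b\big((C-1)\gamma,L\big).$$

For $C=2$, this is exactly (3). For every $C$, it can be combined with (4).

The factor $C-1$ arises because every row of $A_c$ contains the same vector $a_c$. Most of it disappears if we center the weights instead. Let $B$ be a $k\times C$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$.

**Corollary 1.** *If (D) holds with $BA$ in place of $A_c$, then for every $\gamma\ge1$,*

$$\mathbb P\big(\|v\|^2>\gamma\|u\|^2\big)\ge b\Big(\frac{2(C-1)}C\gamma,L\Big)\ge b(2\gamma,L).$$

Our last theorem shows that (3) cannot be recovered by dropping (I), or by replacing it with (D).

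**Theorem 4.** *There are networks satisfying (E), (P) and Assumption 1 with the following properties.*

*(a) For any $C,\beta,L$ and $\gamma\ge1$, one of them violates (3).*

*(b) For any $\beta$ and all large $C$, one of them, with a suitable $L$, satisfies (D), has every $\kappa_{j,i}=C-1$, and has $\mathbb P(\|v\|>\|u\|)<b(1,L)$.*

*(c) For any $\beta$, any $\theta\in(0,1)$ and all large $C$, one of them, with a suitable $L$, satisfies (D) and has $\mathbb P(\|v\|>\|u\|)<b(\theta(C-1),L)$.*

Part (b) concerns equally similar classes, the case plotted in [1]. Part (c) says that the factor in **Theorem 3** is asymptotically optimal. The proofs of **Theorems 1–3** do not use **Theorem 4**.

## 4 Examples

Training enters the hypotheses only through (E) and (P), so we can construct networks directly.

Choose positive constants $\kappa_{j,i}$ with $\sum_{j\ne i}1/\kappa_{j,i}=1$ for each $i$. To sample from class $i$, draw a standard exponential variable $\alpha$ and put

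$$q_i=e^{-(\mu\alpha)^\beta},\qquad q_j=\frac{1-q_i}{\kappa_{j,i}}\quad(j\ne i),\qquad\zeta=\Big(\log\frac{q_j}{q_c}\Big)_{j\ne c}.$$

Independently of the data, draw $A_c$ as in Assumption 1, with $n\ge k$. Set $a_c$ and all biases to zero. Any feature map with $A_c\phi=\zeta$ gives $p=q$, so (E) and (P) hold. Write $A_c^+=A_c^T(A_cA_c^T)^{-1}$.

**Example 1 (minimum-norm features):** Take $n=2k-1$, input $\zeta$, and $\phi=A_c^+\zeta$. For a fixed $w\ne0$, rotation invariance shows that

$$\frac{\|w\|^2}{\|A_c^+w\|^2}=\frac{\|w\|^2}{w^T(A_cA_c^T)^{-1}w}$$

has the law of $1/((A_cA_c^T)^{-1})_{11}$. By the Schur complement formula, this is the squared distance from the first row of $A_c$ to the span of the other $k-1$ rows. Its law is therefore $\sigma^2\chi^2_{n-k+1}=\sigma^2\chi^2_k$. Given $(X_1,X_2,X_3)$, both $u$ and $v$ have the form $A_c^+w$ with $w\neq0$ fixed. Hence (D) holds.

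The hypothesis of **Corollary 1** is met in the same way. Draw $A$ itself with i.i.d. $N(0,\sigma^2)$ entries, so that $BA$ also has such entries, and take $\phi=(BA)^+B\log q$. Then $A\phi-\log q$ is a multiple of $\mathbf 1$, so $p=q$, and the same calculation applies.

**Example 2 (features in the kernel):** Take $n=k+N$, and let the columns of $V$ be an orthonormal basis of $\ker A_c$. Extend the input by a vector $\xi\in\mathbb R^N$. On class $c$, it is a uniformly random standard basis vector, independent of $\zeta$. On the other classes, it is zero. For a constant $K>0$, put $\phi=A_c^+\zeta+KV\xi$. This spreads out class $c$ without changing any prediction.

## 5 Conclusions

We have examined the bound of [1] under three readings of its Gaussian assumption. With independent weights and features, it holds vacuously. With no restriction on their dependence, it is false. With conditionally chi-squared distortions, it holds once $\gamma$ is multiplied by the asymptotically optimal factor $C-1$, and the proof needs only a weighted average and a conditional union bound. The counterexamples under (D) use many classes, and we have not determined the best factor for a fixed $C\ge3$. How closely trained networks satisfy (D), or its centered version, is an empirical question that we leave open.

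## 6 Supplementary Material

### 6.1 Proof of Theorem 1

We must show that $A_cu=(X_1-X_2)\mathbf 1$ and $\|A_cv\|_\infty\ge|X_1-T|$.

**Proof:** Put $z_j(x)=\log(p_j(x)/p_c(x))$ for $j\ne c$. The vector $z(x)$ equals $A_c\phi(x)$ plus a vector that does not depend on $x$. By (P), $z_j(x_i)=X_i-\log\kappa_{j,c}$ for $i=1,2$, which gives the first claim. Next,

$$e^{X_1-T}=\frac{\sum_{j\neq c}e^{z_j(x_1)}}{\sum_{j\neq c}e^{z_j(x_3)}}=\frac{\sum_{j\neq c}e^{z_j(x_3)}\,e^{(A_cv)_j}}{\sum_{j\neq c}e^{z_j(x_3)}}$$

is a weighted average of the numbers $e^{(A_cv)_j}$. So $X_1-T$ lies between the smallest and largest coordinates of $A_cv$, which gives the second claim. Finally, $X_1$ has a continuous law and is independent of $(X_2,T)$, so $u,v\ne0$ almost surely. ∎

### 6.2 Proof of Theorem 2

We must show that Assumption 1 and (I) imply (3), and that (4) always holds.

**Proof:** For a deterministic $k\times n$ matrix $Z$, let $f(Z)=\mathbb E\,e^{-\|Zu\|^2}$. By (I), **Theorem 1** and (E), almost surely

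$$f(A_c)=\mathbb E\big[e^{-\|A_cu\|^2}\,\big|\,A_c\big]=\mathbb E\,e^{-k(X_1-X_2)^2}=:m<1.$$

Since $A_c$ has a positive density, $f=m$ Lebesgue-almost everywhere. Hence $f(Z)=f(2Z)=m$ for some $Z$. But $e^{-\|Zu\|^2}>e^{-\|2Zu\|^2}$ unless $Zu=0$. So $Zu=0$ almost surely, and $m=1$. The hypotheses are thus contradictory, and (3) follows.

For (4), let $Y\sim\chi^2_k$, so that $\mathbb Ee^{sY}=(1-2s)^{-k/2}$ for $s<1/2$. Markov's inequality with $s=(1-1/y)/2$ bounds $1-F(y)$ for $y>1$, and $F(y)$ for $0<y<1$, by $e^{-k(y-1-\log y)/2}$.

For $0<\epsilon<1$, we have $-\epsilon-\log(1-\epsilon)\ge\epsilon^2/2$. Also $\log(1+\epsilon)\le w:=\sqrt{1+2\epsilon}-1$, because $e^w\ge1+w+w^2/2=1+\epsilon$. Therefore

$$1-F(1+\epsilon)\le e^{-\frac k2(1+\epsilon-\sqrt{1+2\epsilon})},\qquad F(1-\epsilon)\le e^{-\frac k4\epsilon^2}.\tag{5}$$

Substituting these in the definition of $b$ gives (4). ∎

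### 6.3 Proof of Theorem 3 and Corollary 1

We first show that (D) implies $\mathbb P(\|v\|^2>\gamma\|u\|^2)\ge b(k\gamma,L)$.

**Proof:** Fix $\epsilon_1,\epsilon_2\in(0,1)$, put $t=(1+\epsilon_1)/(1-\epsilon_2)$, and consider the events

$$H=\{(X_1-T)^2>k\gamma t\,(X_1-X_2)^2\},\qquad G=\{Q_v\le1+\epsilon_1,\ Q_u\ge1-\epsilon_2\}.$$

By the definition of the distortions,

$$\frac{\|v\|^2}{\|u\|^2}=\frac{Q_u}{Q_v}\cdot\frac{\|A_cv\|^2}{\|A_cu\|^2},\tag{6}$$

and by (2) this exceeds $\gamma$ on $H\cap G$. The event $H$ is determined by $(X_1,X_2,X_3)$. Given these variables, (D) and the union bound show that $G$ has probability at least $F(1+\epsilon_1)-F(1-\epsilon_2)$. So, by **Lemma 1**,

$$\mathbb P(H\cap G)\ge b_A(k\gamma t,L)\big(F(1+\epsilon_1)-F(1-\epsilon_2)\big).$$

Take the supremum over $\epsilon_1,\epsilon_2$. ∎

**Proof of Corollary 1:** Let $e_j$ denote the standard basis vectors of $\mathbb R^C$. By **Theorem 1**, $Au+(X_1-X_2)e_c$ is a multiple of $\mathbf 1$, so $\|BAu\|^2=\frac kC(X_1-X_2)^2$. Also, $(A_cv)_j=\langle B(e_j-e_c),BAv\rangle$, so the Cauchy–Schwarz inequality gives

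$$(X_1-T)^2\le\|A_cv\|_\infty^2\le2\|BAv\|^2.$$

Thus (2) holds for $BA$ with $2k/C$ in place of $k$, and the preceding proof applies. The last inequality of the corollary holds because $b$ is nonincreasing in its first argument, by **Lemma 1**. ∎

### 6.4 Proof of Theorem 4

We use Example 2 for part (a), and Example 1 for parts (b) and (c).

**Proof of (a):** With probability $1-1/N$ we have $\xi_1\ne\xi_2$, and then $\|u\|^2\ge2K^2$. We always have $\|v\|^2=K^2+\|A_c^+(\zeta_1-\zeta_3)\|^2$. Hence

$$\mathbb P(\|v\|^2>\gamma\|u\|^2)\le\frac1N+\mathbb P\big(\|A_c^+(\zeta_1-\zeta_3)\|>K\big).$$

Choosing first $N$ and then $K$ large makes this arbitrarily small. On the other hand, $b(\gamma,L)$ is positive by **Lemma 1** and depends on neither $N$ nor $K$. ∎

**Proof of (b) and (c):** Let $k\to\infty$, and put $M=k^{3/4}$ and $L=\Gamma(\beta+1)e^{-M}$, so that $\mu=e^{-M/\beta}$. Choose the following parameters.

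| Part | $\tau$ | $\rho$ | $\lambda$ |
|---|---|---|---|
| (b) | $1$ | $M$ | $1$ |
| (c) | $e^{-M}/k$ | $2M/\sqrt k$ | $\theta k$ |

In Example 1, take $\kappa_{j,i}=k$ for $i\ne c'$. For class $c'$, take $\kappa=1+(k-1)\tau$, and $\kappa_{j,c'}=\kappa/\tau$ for $j\ne c,c'$. We show that $\mathbb P(\|v\|\le\|u\|)>1-b(\lambda,L)$ for large $k$.

In both cases $\rho\to\infty$, and eventually $\rho\le M=o(k)$. The ratio $2M/(\rho\sqrt\lambda)$ is a constant greater than $1$, namely $2$ or $\theta^{-1/2}$. Write it as $r^6$ with $r>1$, and define $\epsilon\in(0,1)$ by $(1+\epsilon)/(1-\epsilon)=r^2$. By (5),

$$\pi_k:=F(1+\epsilon)-F(1-\epsilon)\geq1-e^{-\Omega(k)}.$$

Put $W_i=X_i+M$. By (1),

$$\mathbb P(W_i>w)=\exp\big(-\{e^M\log(1+e^{w-M})\}^{1/\beta}\big).$$

For fixed $w$, this tends to $\exp(-e^{w/\beta})$, so $W_i$ is bounded in probability. For fixed $a>0$ and $0<\delta<1$, the same formula gives

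$$\mathbb P(W_i<-a\rho)=(1+o(1))e^{-a\rho/\beta},\qquad\mathbb P(W_i>\delta\rho)\le\exp\big(-(e^{\delta\rho}/2)^{1/\beta}\big).\tag{7}$$

The second estimate uses $\log(1+y)\ge y/2$ on $[0,1]$.

*The actual failure probability.* Computing $A_cv=\zeta_1-\zeta_3$ coordinate by coordinate gives

$$\|A_cv\|^2=(k-1)\big(X_1-\log(k\tau)\big)^2+\big(X_1+X_3-\log(k\kappa)\big)^2.$$

Since $1\le\kappa\le k$, the second term is $4M^2(1+o_{\mathbb P}(1))$. The first term is $kM^2(1+o_{\mathbb P}(1))$ in case (b), and $(k-1)W_1^2=o_{\mathbb P}(M^2)$ in case (c). In both cases, $\|A_cv\|^2=k\rho^2(1+o_{\mathbb P}(1))$. So the event

$$\big\{\|A_cv\|\le r\rho\sqrt k,\quad W_1\ge-(r^3-r^2)\rho\big\}$$

has probability tending to $1$. It is determined by $(X_1,X_3)$, and is therefore independent of $W_2$.

If this event occurs and $W_2<-r^3\rho$, then $\|A_cu\|=\sqrt k\,|W_1-W_2|\ge r\|A_cv\|$. If also $Q_u\le1+\epsilon$ and $Q_v\ge1-\epsilon$, then (6) gives $\|v\|\le\|u\|$. By (D), these last two conditions hold together with conditional probability at least $\pi_k$. Hence, by (7),

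$$\mathbb P(\|v\|\le\|u\|)\ge(1-o(1))\,e^{-r^3\rho/\beta}.\tag{8}$$

*The failure probability allowed by the bound.* Fix $\delta\in(0,1)$ with $r^5(1-\delta)>r^4+\delta$, and suppose that all three $W_i$ lie in $[-r^4\rho,\delta\rho]$. Since $T\ge-X_3$ and $\rho\le M$,

$$T-X_1\ge2M(1-\delta)=r^6(1-\delta)\rho\sqrt\lambda>r\sqrt\lambda\,(r^4+\delta)\rho\ge r\sqrt\lambda\,|X_1-X_2|.$$

By **Lemma 1** and (7), it follows that $1-b_A(\lambda r^2,L)=O(e^{-r^4\rho/\beta})$. Since $\rho=o(k)$,

$$1-b(\lambda,L)\le\big(1-b_A(\lambda r^2,L)\big)+(1-\pi_k)=O\big(e^{-r^4\rho/\beta}\big).\tag{9}$$

As $r>1$ and $\rho\to\infty$, the lower bound (8) exceeds the upper bound (9) for all large $k$. ∎
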